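# False Negative Control from Known Noise Means in Gaussian Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, graph identification is studied for linear Gaussian causal bandits whose noise means are known and whose noise variances are unknown. We ask whether the means reveal the edge directions, and how many samples are needed before missing edges can be ruled out. Neither faithfulness, sparsity nor a minimum edge weight is assumed. First, for $N\ge3$ nodes with nonzero noise means, we show that every weight matrix is identifiable if and only if all nodes have the same signal-to-noise ratio. Polynomially many samples then suffice for well-conditioned models. Second, for general variances, we require that no strong edge be missed for any mean vector, and that no spurious edge be reported for most mean vectors. The optimal sample size is $\exp(\exp(\Theta(\sqrt{\ln N})))$. This exceeds every quasi-polynomial and is below $\exp(N^c)$ for every $c>0$. The lower bound allows adaptive interventions, and it remains valid when the reported graph is only required to be acyclic.

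## I. Introduction

The covariance of a Gaussian vector does not determine the directions of its causal edges, since every ordering of the variables gives a linear structural equation model (LinSEM) with that covariance. Nevertheless, Peng, Zhang and Mitra [1] report that they recover Gaussian directed acyclic graphs (DAGs) with unknown noise variances and very few missing edges. They argue that missing edges (false negatives) harm a causal bandit more than spurious ones (false positives), and they leave sample complexity unanalyzed.

Their model has a feature that causal discovery usually removes by centering the data: the noise means are known. We ask what this knowledge is worth. Does it identify the graph, and at what cost does it certify that no strong edge has been missed?

### A. Related Work

Gaussian DAGs are identifiable when the noise variances are equal [2], have known ratios [3], or satisfy suitable inequalities [4]. With equal variances, in-degree $q$, bounded conditioning and weights bounded away from zero, the sample complexity is $\Theta(q\log(N/q))$ [5]. These results rely on restrictions on the variances.

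Other methods orient edges by experiments. The unknown-graph bandit algorithm of [6] assumes that interventions have detectable effects, and [7] uses single-node mean shifts across several environments. Here the interventions may have no effect at all.

Weak edges are a known obstacle to uniformly valid causal inference [8], [9]. Confidence sets for causal orderings are constructed in [10] by retaining the orders that the data do not reject, and our algorithm follows that principle. The use of one Cholesky factor per order is standard [11]. The submodularity of the Gaussian log-determinant, and the associated polytope of orders, are studied in [12]. Our Lemma 1 combines this structure with a quantitative form of the identifiability theorems of [2], [3]. We know of no earlier identifiability criterion or sample complexity bound based on known noise means.

### B. Approach and Contributions

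A wrong order changes the regression intercepts, which can be compared with the known means. There are $N!$ orders, however, and some may reproduce the means almost exactly. A direct union bound over orders gives only an exponential sample size. We determine how close these coincidences can be. The contributions are:

1. Known means identify every weight matrix exactly when the signal-to-noise ratios are equal (Theorem 1). This covers the $\mathcal N(1,1)$ noise simulated in [1].
2. At most $N^{2r}$ weight matrices with the same covariance lie within rank $r$ of a given one, and this count is stable under perturbation (Proposition 1).
3. For random means, $\exp(\exp(O(\sqrt{\ln N})))$ observational samples control both errors. With equal ratios, polynomially many suffice (Theorem 2).
4. For random means, every learner needs $\exp(\exp(\Omega(\sqrt{\ln N})))$ samples (Theorem 3).

Section II gives the model and Section III treats identifiability. Sections IV and V contain the upper and lower bounds, and Section VI concludes. Proofs are in the appendices.

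## II. System Model

### A. The Causal Graphical Model with Known Means

We use the model of [1]. Under an intervention $a\in\{0,1\}^N$, the learner observes
$$x=B_a^\top x+\epsilon,\qquad \epsilon\sim\mathcal N(\nu,D),\qquad D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_N^2).$$
Column $i$ of $B_a$ is taken from $B$ if $a_i=0$ and from $B'$ if $a_i=1$. Every $B_a$ is acyclic, and $B_{ij}$ is the weight of the edge $i\to j$. The vector $\nu$ is known, while $B$, $B'$ and $D$ are not. The goal is to learn the edges of $B$.

Write $A=I-B^\top$. Without intervention, $x$ has mean $\mu=A^{-1}\nu$ and covariance $\Sigma=A^{-1}DA^{-\top}$. Let $\mathcal M_\kappa$ be the set of pairs $(B,D)$ for which the spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$. This set does not depend on $\nu$. Unmarked norms are Euclidean or spectral.

### B. Asymmetric Error Requirements

A learner chooses $n$ interventions adaptively and outputs a set $\widehat{\mathcal B}$ of directed edges. Fix $\alpha\in(0,1/5]$ and $\beta>0$. For every $(B,D)\in\mathcal M_\kappa$ and every $B'$, we require the following.

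- **(FN)** For every $\nu\in[1,2]^N$, with probability at least $1-\alpha$, the set $\widehat{\mathcal B}$ contains all edges with $|B_{ij}|\ge\beta$.
- **(FP)** For $\nu$ uniform on $[1,2]^N$, with probability at least $1-\alpha$ over $\nu$ and the run, the set $\widehat{\mathcal B}$ contains no pair with $B_{ij}=0$.

Thus an unlucky mean vector may excuse a false positive but not a false negative. Edges weaker than $\beta$ may be present and need not be reported. Let $n^*(N)$ be the least $n$ for which some learner meets both requirements.

## III. Identification from Known Means

### A. Order Decomposition

For each order $\pi$ of the nodes, there is a unique matrix $A_\pi=A_\pi(\Sigma)$, unit lower triangular in that order, such that $D_\pi=A_\pi\Sigma A_\pi^\top$ is diagonal. Its $i$-th row forms the residual of $x_i$ on its predecessors. Every acyclic model with covariance $\Sigma$ is of the form $(I-A_\pi^\top,D_\pi)$. Define
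$$M_\pi=A_\pi A^{-1},\qquad E_\pi=M_\pi-I .$$
The intercepts in order $\pi$ are $A_\pi\mu=\nu+E_\pi\nu$. Hence $\pi$ agrees with the known means exactly when $E_\pi\nu=0$.

In $\mathcal M_\kappa$, the diagonal entries of $D_\pi$ are conditional variances and lie in $[1/\kappa,\kappa]$. Since $D_\pi^{-1/2}A_\pi\Sigma^{1/2}$ is orthogonal, all orders $\pi,\rho$ satisfy
$$\|A_\pi\|,\ \|A_\pi^{-1}\|,\ \|A_\pi A_\rho^{-1}\|\le\kappa. \tag{1}$$
If $\widetilde\Sigma$ also has spectrum in $[1/\kappa,\kappa]$, then
$$\|A_\pi(\widetilde\Sigma)-A_\pi(\Sigma)\|\le\kappa^2\sqrt N\,\|\widetilde\Sigma-\Sigma\|. \tag{2}$$
Indeed, corresponding rows $\tilde u,u$ differ only on the predecessor set $P$, and the normal equations give $\widetilde\Sigma_{PP}(\tilde u-u)_P=-((\widetilde\Sigma-\Sigma)u)_P$.

Write $\ell_i^\pi=\ln (D_\pi)_{ii}$. The next lemma says that a model is determined by the relative order of some nodes together with the noise variances of the others.

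**Lemma 1.** *Let $(B,D)\in\mathcal M_\kappa$. Suppose that $\pi$ and $\rho$ order a set $R$ in the same way, and put $\eta=\sum_{i\notin R}|\ell_i^\pi-\ell_i^\rho|$. Then*
$$\|A_\pi A_\rho^{-1}-I\|\le5\kappa\sqrt{N\eta}.$$

*Proof:* See Appendix A.

### B. Equal Signal-to-Noise Ratios

We call $B$ *identified* at $(\nu,D)$ if no other acyclic weight matrix, with the same $\nu$ and any positive noise variances, gives the same observational law. For fixed $(B,D)$, this fails only when $\nu$ lies in the kernel of a nonzero $E_\pi$, so it holds for almost every $\nu$. Identification for all $B$ at once has an exact criterion.

**Theorem 1.** *Let $N\ge3$ and let all $\nu_i$ be nonzero. Every acyclic $B$ is identified at $(\nu,D)$ if and only if $\nu_i^2/\sigma_i^2$ does not depend on $i$.*

*Proof:* See Appendix B.

The competing models are not assumed to have equal ratios. The proof also gives two models with the same law and opposite edges. Therefore, for small $\beta$ and large $\kappa$, the two errors cannot both be controlled for every $\nu$.

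### C. Counting Low-Rank Alternatives

A random $\nu$ is unlikely to be near the kernel of a matrix of large rank. Matrices $E_\pi$ of small rank are the main risk, but there are few of them.

**Proposition 1.** *Let $(B,D)\in\mathcal M_\kappa$, let $r\ge1$ be an integer and let $s\ge0$. Consider the orders for which $E_\pi$ has at most $r$ singular values greater than $s$. They split into at most $N^{2r}$ classes, within each of which*
$$\|E_\pi-E_\rho\|\le10\kappa^4N\sqrt s.$$

*Proof:* See Appendix C.

The number of classes does not depend on the resolution $s$. Taking $s=0$ gives the count stated in the introduction.

## IV. Graph Learning under Uncertainty

Set
$$K=\frac{42\kappa^4N^2}{\alpha\min\{\beta,1\}},\qquad \gamma_N=K^{-32\cdot2^{\sqrt{6\log_2N}}}.$$
An instance $(B,D,\nu)$ has *margin* $\gamma$ if every order with $\|E_\pi\nu\|\le\gamma$ satisfies $\|E_\pi\|\le1/K$.

**Lemma 2.** *Fix $(B,D)\in\mathcal M_\kappa$ and let $\nu$ be uniform on $[1,2]^N$. With probability at least $1-4/K$, the instance has margin $\gamma_N$.*

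*Proof:* See Appendix D.

The proof finds, for each order, a scale at which the numerical rank of $E_\pi$ grows slowly, and applies Proposition 1 at that scale.

**Algorithm 1** (input $\gamma\in(0,1/K]$).

1. Put $\tau=\gamma/(6\kappa^3N)$. Play $a=0$ for $n=\lceil6\kappa^2N^2/(\alpha\tau^2)\rceil+1$ rounds.
2. Compute the sample mean $\hat\mu$ and the unbiased sample covariance $\widehat\Sigma$.
3. Retain every $(\widetilde B,\widetilde D)\in\mathcal M_\kappa$ whose mean and covariance, under the known $\nu$, are within $\tau$ of $\hat\mu$ and $\widehat\Sigma$.
4. Output all pairs $(i,j)$ such that $|\widetilde B_{ij}|\ge\beta$ in some retained model.

**Theorem 2.** *Algorithm 1 satisfies (FN) and uses at most $K^2/\gamma^2$ samples.*

*(a) With $\gamma=\gamma_N$, it also satisfies (FP). Hence*
$$n^*(N)\le K^{66\cdot2^{\sqrt{6\log_2N}}}.$$

*(b) With $\gamma=K^{-6}$, it uses at most $K^{14}$ samples. Its false positive probability is then at most $\alpha$ for every $\nu\in[1,2]^N$ and $(B,D)\in\mathcal M_\kappa$ with equal ratios $\nu_i^2/\sigma_i^2$.*

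*Proof:* See Appendix E.

## V. A Matching Lower Bound

We construct one model in which, for most $\nu$, a wrong order reproduces the means to very high accuracy. The order depends on $\nu$, but the model does not.

Define the *defect* of an order by $h_\pi=M_\pi^{-1}\nu-\nu$. It is the shift of the true noise means that would make the intercepts equal to $\nu$. The next lemma reduces a defect from $t$ to $t^{1.7}$, while multiplying the number of nodes by only a power of $\log(1/t)$.

**Lemma 3.** *Let $L$ be an integer exceeding an absolute constant, and put $t=2^{-L}$. Consider a LinSEM with $D=I$, with $m\le2^{L/100}$ nodes, and with $\|A^{-1}-I\|\le1/8$. It has an extension with the following properties.*

1. *The extension has unit noise variances and at most $mL^7$ nodes, and its weights do not depend on $\nu$.*
2. *The weights between old nodes are unchanged, and $\|A^{-1}-I\|$ increases by at most $t^{1/3}$.*
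3. *If the new means are independent and uniform on $[1,2]$, then with probability at least $1-t^{1/2}$ the following holds for all old means in $[1,2]^m$. For each old order $\pi$ with $\|h_\pi\|\le t$, there is a new order $\pi^+$ with $\|h_{\pi^+}\|\le t^{1.7}$. The blocks of $A_{\pi^+}$ and $M_{\pi^+}$ on the old nodes are within $t^{1.7}$ of $A_\pi$ and $M_\pi$.*

*Proof:* See Appendix F.

To first order, reversing weak edges rotates the noise vector. This can cancel the part of the defect orthogonal to $\nu$. The part along $\nu$ is canceled by a second-order effect that uses unequal signal-to-noise ratios.

**Theorem 3.** *There are absolute constants $c,\beta_0>0$ such that, for $\kappa\ge2$, $\beta\le\beta_0$ and all sufficiently large $N$,*
$$n^*(N)\ge\exp\big(\exp(c\sqrt{\ln N})\big).$$
*This holds even if (FP) only asks that $\widehat{\mathcal B}$ be acyclic with probability at least $1-\alpha$. With (FP) as stated, it holds for every $\beta>0$ once $\kappa$ is large enough in terms of $\beta$.*

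*Proof:* See Appendix G.

For fixed $\alpha,\beta,\kappa$ in these ranges, Theorems 2 and 3 give
$$\ln\ln n^*(N)=\Theta\big(\sqrt{\ln N}\big).$$

## VI. Conclusions

Known noise means orient a Gaussian causal graph without faithfulness or knowledge of the variances. With equal signal-to-noise ratios they always do so, at polynomial sample cost. With random means they do so almost surely, but certifying the absence of strong false negatives costs $\exp(\exp(\Theta(\sqrt{\ln N})))$ samples in the worst case over weights.

The constants in the two double exponents do not match. Algorithm 1 searches over all orders, so no computational efficiency is claimed. The lower bound uses the uniformity of (FN) in $\nu$. If both errors are averaged over $\nu$, the upper bound still holds, and we do not know whether it can be made polynomial.

## Appendix A: Proof of Lemma 1

Label the nodes so that $\rho=(1,\dots,N)$. The matrix $W=D_\pi^{-1/2}A_\pi A_\rho^{-1}D_\rho^{1/2}$ is orthogonal, so
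$$W^\top=D_\rho^{-1/2}A_\rho A_\pi^{-1}D_\pi^{1/2}.$$
The matrix $A_\rho$ is unit lower triangular, and every principal minor of $A_\pi^{-1}$ equals one. Hence the $k$-th leading principal minor of $W$ is $e^{-g_k/2}$, where $g_k=\sum_{i\le k}(\ell_i^\rho-\ell_i^\pi)$.

Every row of the leading $k\times k$ block has norm at most one. Hadamard's inequality therefore gives $e^{-g_k}\le1-\sum_{j>k}W_{kj}^2$, and likewise for columns. Thus
$$g_k\ge\sum_{j>k}W_{kj}^2,\qquad g_k\ge\sum_{j>k}W_{jk}^2. \tag{3}$$
In particular, $g_k\ge0$. Exchanging the two orders shows that $\sum_{i\in Q}(\ell_i^\rho-\ell_i^\pi)\le0$ for every initial segment $Q$ of $\pi$. Choose $Q$ with $Q\cap R=\{1,\dots,k\}\cap R$ and subtract this sum from $g_k$. The terms in $R$ cancel, so $0\le g_k\le\eta$.

By (3), the off-diagonal part of $W$ has squared Frobenius norm at most $2N\eta$. Suppose that $N\eta<1/4$. This part then has norm below $1/\sqrt2$, while $|W_{kk}|>1/\sqrt2$ for all $k$. Shrinking it to zero keeps every leading block invertible. Since the leading minors are positive, all $W_{kk}$ are positive. Hence $(1-W_{kk})^2\le1-W_{kk}^2$ and $\|W-I\|_F^2\le4N\eta$. If $N\eta\ge1/4$, we use $\|W-I\|\le2$. In both cases, $\|W-I\|\le4\sqrt{N\eta}$.

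Finally, $|\ell_k^\pi-\ell_k^\rho|=|g_k-g_{k-1}|\le\eta$. Therefore
$$\|A_\pi A_\rho^{-1}-I\|\le\kappa\|W-I\|+\|D_\pi^{1/2}D_\rho^{-1/2}-I\|\le4\kappa\sqrt{N\eta}+\kappa\min\{\eta,1\},$$
which proves the lemma. ∎

## Appendix B: Proof of Theorem 1

Suppose that the ratios are equal and $A_\pi\mu=\nu$. The numbers $\nu_i^2/(D_\pi)_{ii}$ have sum $\mu^\top\Sigma^{-1}\mu$ and product $\prod_i\nu_i^2/\det\Sigma$. So do the equal numbers $\nu_i^2/\sigma_i^2$. The equality case of the arithmetic–geometric mean inequality gives $D_\pi=D$. Lemma 1, with $R=\emptyset$ and $\rho$ a true order, gives $A_\pi=A$.

Conversely, divide each $x_i$ by $\nu_i$. The noise means become one and the variances become $s_i=\sigma_i^2/\nu_i^2$. If these are unequal, relabel the nodes so that $s_1>s_3$. Put
$$q=\sqrt{\frac{s_1-s_3}{s_1+s_2}}\in(0,1),\qquad p=-\frac{qs_2}{(1-q)s_1},$$
and define
$$x_1=\epsilon_1,\qquad x_2=px_1+\epsilon_2,\qquad x_3=q(1+p)x_1-qx_2+\epsilon_3.$$
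Leave the other nodes isolated. Since $x_3=q(\epsilon_1-\epsilon_2)+\epsilon_3$, it has mean $1$ and variance $s_1$, as does $x_1$. Moreover,
$$\operatorname{Cov}(x_2,x_3)=q(ps_1-s_2)=ps_1=\operatorname{Cov}(x_2,x_1).$$
The law is thus invariant under exchanging nodes 1 and 3. The exchanged model has the same noise means and contains the edge $3\to2$, which the original lacks. Undoing the scaling completes the proof. ∎

## Appendix C: Proof of Proposition 1

From $D_\pi=M_\pi DM_\pi^\top$ we obtain
$$D_\pi-D=E_\pi DM_\pi^\top+DE_\pi^\top.$$
The matrix $E_\pi$ is within $s$ of a matrix of rank at most $r$. By (1), $D_\pi-D$ is within $2\kappa^2s$ of a matrix of rank at most $2r$. Being diagonal, it has at most $2r$ entries exceeding $2\kappa^2s$ in absolute value.

Choose a set $R$ of size $\min\{2r,N\}$ containing their indices. Assign to $\pi$ the list of the elements of $R$ in the order $\pi$. There are at most $N^{2r}$ lists.

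If $\pi$ and $\rho$ have the same list, then $|\ell_i^\pi-\ell_i^\rho|\le4\kappa^3s$ for $i\notin R$. Lemma 1 and (1) give
$$\|E_\pi-E_\rho\|=\|(A_\pi A_\rho^{-1}-I)M_\rho\|\le5\kappa^2\sqrt{4\kappa^3N^2s}\le10\kappa^4N\sqrt s.\qquad∎$$

## Appendix D: Proof of Lemma 2

Put $s_k=K^{-8^k}$ and $k^*=\lceil\sqrt{(2/3)\log_2N}\rceil$. Then $\gamma_N\le s_k^4$ for $0\le k\le k^*$.

For an order with $\|E_\pi\|>1/K$, let $r_k\ge1$ count the singular values of $E_\pi$ above $s_k$. Some $k\le k^*$ satisfies $r_{k+1}\le8^kr_k$, since otherwise
$$r_{k^*+1}>8^{k^*(k^*+1)/2}\ge N.$$
For the first such $k$, call $(k,r_k)$ the type of $\pi$. Types do not depend on $\nu$.

By Proposition 1, the orders of type $(k,r)$ form at most $N^{2\cdot8^kr}\le s_k^{-r}$ classes, each of diameter at most $10\kappa^4Ns_k^4$. Fix a representative $\rho$ of this type in each class. If a member of its class has $\|E_\pi\nu\|\le\gamma_N$, then $\|\nu\|\le2\sqrt N$ gives
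$$\|E_\rho\nu\|\le21\kappa^4N^{3/2}s_k^4.$$
Let the columns of $V$ be the first $r$ right singular vectors of $E_\rho$. It follows that
$$\|V^\top\nu\|_\infty\le21\kappa^4N^{3/2}s_k^3. \tag{4}$$

By the Cauchy–Binet formula, some $r$ rows of $V$ have a determinant of absolute value at least $N^{-r/2}$. Conditional on the other coordinates of $\nu$, the vector $V^\top\nu$ has density at most $N^{r/2}$. So (4) has probability at most $(42\kappa^4N^2s_k^3)^r\le s_k^{2r}$.

Summing over classes and types bounds the failure probability by $\sum_{k\ge0}\sum_{r\ge1}s_k^r\le4/K$. ∎

## Appendix E: Proof of Theorem 2

Substituting $\tau$ gives $n\le2+216\kappa^8N^4/(\alpha\gamma^2)\le K^2/\gamma^2$. For Gaussian samples,
$$\mathbb E\|\hat\mu-\mu\|^2\le\frac{\kappa N}{n},\qquad \mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le\frac{2\kappa^2N^2}{n-1}.$$
By Markov's inequality, both errors are at most $\tau$ with probability at least $1-\alpha/2$. On this event the true model is retained, which proves (FN).

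On the same event, consider a retained model with order $\pi$, mean $\tilde\mu$ and matrix $\widetilde A=I-\widetilde B^\top$. By (2), $\|\widetilde A-A_\pi\|\le2\kappa^2\sqrt N\tau$. Since $\widetilde A\tilde\mu=\nu$ and $\|\mu\|\le2\kappa\sqrt N$,
$$\|E_\pi\nu\|=\|(A_\pi-\widetilde A)\mu+\widetilde A(\mu-\tilde\mu)\|\le6\kappa^3N\tau=\gamma.$$
If the instance has margin $\gamma$, then $\|\widetilde B-B\|\le\gamma+\kappa/K<\beta$, so there is no false positive. Lemma 2 and $4/K\le\alpha/2$ prove (a).

For (b), it remains to establish margin $K^{-6}$. Let $\theta\ge1/\kappa$ be the common ratio. Put $\delta=E_\pi\nu$ and $z_i=\ln\sigma_i^2-\ell_i^\pi$. Then $\sum_iz_i=0$ and
$$\sum_i\frac{(\nu_i+\delta_i)^2}{(D_\pi)_{ii}}=\mu^\top\Sigma^{-1}\mu=N\theta.$$
Expanding the squares gives $\theta\sum_ie^{z_i}\le N\theta+4\kappa\sqrt N\|\delta\|$. As $e^{z_i}\ge\kappa^{-2}$,
$$\frac{\|z\|^2}{2\kappa^2}\le\sum_i(e^{z_i}-1-z_i)\le4\kappa^2\sqrt N\|\delta\|.$$
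Lemma 1, with $R=\emptyset$ and $\eta\le\sqrt N\|z\|$, yields
$$\|E_\pi\|^4\le5000\kappa^8N^{7/2}\|\delta\|\le K^2\|\delta\|.$$
Thus $\|\delta\|\le K^{-6}$ implies $\|E_\pi\|\le1/K$. ∎

## Appendix F: Proof of Lemma 3

All implied constants are absolute, and $L$ is sufficiently large. Every system below has $\|A^{-1}-I\|\le1/4$, so (1) applies with $\kappa=2$.

### Step 1: Registers

A *register* is a set of nodes carrying fixed labels $w_i$. For each $p\in\{0,\dots,2L\}$ and each sign, it contains a group of $L$ nodes labeled $\pm2^{-p}$. It has at most $6L^2$ nodes, and $\|w\|^2\le3L$.

Call a node *low* if $\nu_i\le4/3$ and *high* if $\nu_i\ge5/3$. We work on the event that every new group has at least three nodes of each kind. There will be at most $mL^7\le t^{-0.015}$ groups, each failing with probability $O(L^2(2/3)^L)$. The event therefore has probability at least $1-t^{1/2}$.

For any target $y\in[-2,2]$ and either kind, we can select *active* nodes of that kind such that, summing over them,
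$$\Big|\sum w_i\nu_i-y\Big|\le2t^2,\qquad 1\le\sum w_i^2\le4,\qquad \sum|w_i|\le5. \tag{5}$$
First select one node labeled $1$. Then process $p=0,\dots,2L$. At the start of level $p$, the remainder $y-\sum w_i\nu_i$ has magnitude at most $4\cdot2^{-p}$. While its magnitude exceeds $2\cdot2^{-p}$, select a node of that level with the sign of the remainder. At most two nodes are needed per level, which proves (5).

Each register will consist of source nodes or of sink nodes. We place inactive sources first in the order and inactive sinks last. The residual of an inactive node is then its own noise, and that noise occurs in no other residual. Hence $M$ is the identity on these nodes, and we may delete them when computing the rest of $M$. Deletion does not change the regression coefficients between the remaining nodes. All nodes of an unused register are inactive.

### Step 2: Removing the component along $\nu$

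For each power of two $\lambda\in[t^2,t^{0.98}]$, add 100 blocks, disconnected from each other and from the old nodes. A block consists of registers $S,T$ with
$$x_i=\epsilon_i\quad(i\in S),\qquad x_j=\epsilon_j+\sqrt\lambda\,w_j\sum_{i\in S}w_ix_i\quad(j\in T).$$
This adds $O(L^3)$ nodes and increases $\|A^{-1}-I\|$ by at most $3Lt^{0.49}$.

To use a block, give both registers target zero, with low nodes in one and high nodes in the other. Put its active sinks before its active sources. On active nodes write
$$u_i=w_i,\qquad v_j=\sqrt\lambda\,w_j,\qquad U=\|u\|^2,\qquad V=\|v\|^2.$$
Then $\lambda\le UV\le16\lambda$. Gaussian conditioning gives the residuals
$$x_j-\frac{Uv_j\sum_{j'<j}v_{j'}x_{j'}}{1+U\sum_{j'<j}v_{j'}^2},\qquad 
x_i-\frac{u_i\big(v^\top x_T-V\sum_{i'<i}u_{i'}x_{i'}\big)}{1+V\sum_{i'\ge i}u_{i'}^2}.$$
In particular, $\|M-I\|=O(\sqrt\lambda)$ on the block.

Let $\delta=M\nu-\nu$ on the block. By (5), $u^\top\nu_S=O(t^2)$ and $v^\top\nu_T=O(\sqrt\lambda\,t^2)$. Take means of the residuals and use $t^2\le\lambda$. Up to a total $\ell_1$ error of $O(\lambda^{3/2})$,
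$$\delta_j=-Uv_j\sum_{j'<j}v_{j'}\nu_{j'},\qquad \delta_i=Vu_i\sum_{i'<i}u_{i'}\nu_{i'}.$$
Thus $\|\delta\|=O(\lambda)$. The identity $2\sum_{i'<i}y_iy_{i'}=(\sum_i y_i)^2-\sum_i y_i^2$ gives
$$\nu^\top\delta=\tfrac12\Big(U\sum_jv_j^2\nu_j^2-V\sum_iu_i^2\nu_i^2\Big)+O(\lambda^{3/2}).$$
A high and a low value of $\nu_i^2$ differ by an amount in $[1,3]$. The main term therefore has magnitude in $[\lambda/2,24\lambda]$, and we choose its sign by choosing which register is high.

The defect of the block is $-M^{-1}\delta=-\delta+O(\lambda^{3/2})$, and it is supported on $O(L)$ nodes. Using the block thus changes the total $\nu^\top h$ by an amount of either chosen sign, with magnitude in $[\lambda/4,25\lambda]$.

Initially $|\nu^\top h|\le2\sqrt m\,t$, which is below the largest $\lambda$. Process the values of $\lambda$ in decreasing order. Each level starts with $|\nu^\top h|\le50\lambda$, and at most 100 blocks reduce it to at most $25\lambda$. At the end,
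$$|\nu^\top h|\le25t^2,\qquad \|h\|\le t+O(t^{0.98})\le t^{0.97}. \tag{6}$$

### Step 3: Removing the orthogonal component

Let $J$ be the current node set. Write $A$, $M$ and $h$ for its true matrix and for the matrix and defect of its current order.

For each $i\in J\setminus\{1\}$ and each signed power of two $\lambda$ with $t^2\le|\lambda|\le t^{0.96}$, add a pair of registers $S,T$. Let $P$ be the union of these $S$ registers and $Q$ the union of these $T$ registers. Summing over the pairs, put
$$F=\sum\lambda e_iw_S^\top,\qquad G=\sum\lambda w_Te_1^\top,\qquad H=\sum\lambda w_Tw_S^\top.$$
Define the extension by
$$x_P=\epsilon_P,\qquad Ax_J=\epsilon_J+F\epsilon_P,\qquad x_Q=\epsilon_Q+G\epsilon_J+H\epsilon_P.$$
Substituting $\epsilon_P=x_P$ and $\epsilon_J=Ax_J-Fx_P$ shows that this is an acyclic LinSEM with unchanged weights inside $J$.

It has $m'=O((m+L^3)L^3)\le mL^7\le t^{-0.015}$ nodes. The entries of $F,G,H$ have magnitude at most $t^{0.96}$, so their norms are at most $\zeta=t^{0.94}$. This step increases $\|A^{-1}-I\|$ by $O(\zeta)$. Properties 1 and 2 follow.

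By (6) and binary expansion, we can choose pairs for each $i\ne1$ whose values of $\lambda$ sum to within $t^2$ of $-h_i/\nu_1$. In each chosen pair, give $S$ the target $-\nu_1$ and $T$ the target $-\nu_i$. Delete the inactive nodes and restrict $F,G,H$ accordingly. The new order $\pi^+$ lists $Q$, then $J$ in its current order, then $P$.

In the coordinates $(P,J,Q)$, define
$$Z=\begin{pmatrix}0&-F^\top&-H^\top\\F&0&-G^\top\\H&G&0\end{pmatrix},\qquad \Lambda=\operatorname{diag}(I,M,I).$$
On a chosen pair, $Z\nu$ has blocks $-\lambda w_S(\nu_i+w_T^\top\nu_T)$ and $\lambda w_T(\nu_1+w_S^\top\nu_S)$. Both are $O(t^2)$ by (5). On $J$, up to an error $O(m't^2)$, it equals
$$\sum_{i\ne1}\frac{h_i}{\nu_1}(\nu_1e_i-\nu_ie_1)=h-\frac{\nu_J^\top h}{\nu_1}e_1.$$
Together with (6), this gives
$$Z\nu=(0,h,0)+O(m't^2). \tag{7}$$

Now consider the approximate residuals
$$r_Q=x_Q,\qquad r_J=M(Ax_J-G^\top x_Q),\qquad r_P=x_P-F^\top Ax_J-H^\top x_Q.$$
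They have the form $r=\widetilde Ax$, where $\widetilde A$ is unit lower triangular in the order $\pi^+$, has bounded norm, and has $J$-block $MA$. Substitution gives $r=\Lambda(I+Z+O(\zeta^2))\epsilon$.

Since $Z$ is skew-symmetric, $\operatorname{Cov}(r)=\Lambda\Lambda^\top+O(\zeta^2)$. The matrix $\Lambda\Lambda^\top$ is diagonal, with diagonal entries in $[1/2,2]$. By (2) with $\kappa=4$, the unit triangular factor of $\operatorname{Cov}(r)$ is $I+O(\sqrt{m'}\zeta^2)$. By uniqueness, its product with $\widetilde A$ is $A_{\pi^+}$. Hence
$$A_{\pi^+}=\widetilde A+O(\sqrt{m'}\zeta^2),\qquad M_{\pi^+}=\Lambda(I+Z)+O(\sqrt{m'}\zeta^2).$$
This proves the claims about the old blocks.

Finally, $M(\nu_J+h)=\nu_J$ by the definition of the defect. With (7),
$$\|M_{\pi^+}\nu-\nu\|=O(m'\zeta^2)=O(t^{1.86}).$$
Since $\|M_{\pi^+}^{-1}\|\le2$, we obtain $\|h_{\pi^+}\|\le t^{1.7}$. ∎

## Appendix G: Proof of Theorem 3

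*Construction.* Fix a large absolute integer $L_0$ and put $b=2^{-L_0}/12$. Start from $x_1=\epsilon_1$ and $x_2=bx_1+\epsilon_2$, with unit noise variances. In the reversed order, the residuals of nodes 1 and 2 are $(\epsilon_1-b\epsilon_2)/(1+b^2)$ and $\epsilon_2+b\epsilon_1$. Hence $\|h_\pi\|\le2^{-L_0}$ and
$$(A_\pi)_{12}=(M_\pi)_{12}=-\frac{b}{1+b^2}.$$

Apply Lemma 3 repeatedly, with $L_{j+1}=\lceil3L_j/2\rceil$ and $t_j=2^{-L_j}$. Its hypotheses persist, because for large $L_0$
$$t_j^{1.7}\le t_{j+1},\qquad 2^{L_j/100}L_j^7\le2^{L_{j+1}/100},\qquad b+\sum_jt_j^{1/3}\le\tfrac18.$$
We also have $\sum_jt_j^{1/2}\le1/10$ and $\sum_jt_j^{1.7}\le b/4$.

After $k\ge1$ steps, the model $(B,I)$ lies in $\mathcal M_2$ and has $B_{12}=b$. It has at most $2\prod_{j<k}L_j^7\le2^{Ck^2}$ nodes, for an absolute constant $C$. With probability at least $9/10$ over $\nu$, some order satisfies
$$\|E_\pi\nu\|\le2\cdot2^{-L_k},\qquad |(A_\pi)_{12}|\ge b/2,\qquad |(M_\pi)_{12}|\ge b/2. \tag{8}$$
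Take $k=\lfloor\sqrt{\log_2(N-1)/C}\rfloor$ and add isolated nodes to reach $N$ nodes.

*Testing.* Fix $\nu$ and $\pi$ satisfying (8). Compare the true model with $(I-A_\pi^\top,D_\pi)$, under the same known $\nu$. They have the same covariance, so both lie in $\mathcal M_2$. In each model, let the interventional weights equal the observational weights. The observations are then independent and identically distributed under every policy.

The Kullback–Leibler divergence per sample is
$$\tfrac12\|D_\pi^{-1/2}E_\pi\nu\|^2\le4\cdot4^{-L_k}.$$
If $n\le4^{L_k}/32$, Pinsker's inequality bounds the total variation distance between the two runs by $1/4$.

Set $\beta_0=b/2$. By (FN), the learner reports $1\to2$ with probability at least $1-\alpha$ in the true model. It reports $2\to1$ with probability at least $1-\alpha$ in the alternative. In the true model it therefore reports both with probability at least $3/4-2\alpha$. Averaged over $\nu$, its output contains a cycle, and hence a false positive, with probability at least
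$$\tfrac9{10}\big(\tfrac34-2\alpha\big)>\alpha.$$
Thus more than $4^{L_k}/32$ samples are necessary. Since $L_k\ge(3/2)^k$, the stated bound follows.

*General $\beta$.* Take one isolated node, call it $0$, and add the edge $0\to2$ with weight $\omega=2\beta/b$. Put node $0$ first in both orders. The residuals, as functions of $\epsilon$, are unchanged, and so is the divergence. Both models lie in $\mathcal M_\kappa$ for $\kappa\ge2(1+\omega)^2$.

The alternative now has an edge $0\to1$ of weight $\omega(M_\pi)_{12}$, whose magnitude is at least $\beta$ by (8). This edge is absent from the true model. If $n\le4^{L_k}/32$, a learner satisfying (FN) reports it in the true model with probability at least $\frac9{10}(\frac34-\alpha)>\alpha$. This contradicts (FP). ∎
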